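\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Variance Reduction from Unlabeled Stochastic Gradients: Tight Complexity for Nonconvex Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies smooth nonconvex finite-sum optimization with the oracle used by stochastic gradient descent (SGD): a query returns the gradient of one random summand at one point, and the index of the summand stays hidden. Standard variance-reduced methods cannot run in this model, because they either look up the index or evaluate the same summand at two points. We determine, up to logarithmic factors, the number of queries needed to find an $\epsilon$-stationary point. For $n$ summands with $L$-Lipschitz gradients, initial gap $\Delta$, and gradient variance $\sigma^2$, it is
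\[
\min\Big\{\frac{\sigma^2}{\epsilon^2},\,n^2\Big\}+\frac{L\Delta}{\epsilon^2}\,\min\Big\{\frac{\sigma^2}{\epsilon^2},\ \frac{\sigma\sqrt n}{\epsilon},\ n^{5/4}\Big\}.
\]
Thus SGD is nearly optimal when $n\ge\sigma^2/\epsilon^2$, although every summand is smooth. For smaller $n$, variance reduction is possible without labels. With no bound on the variance, the cost $n^2L\Delta/\epsilon^2$ of recovering every gradient exactly drops to $n^2+n^{5/4}L\Delta/\epsilon^2$, and no randomized algorithm can improve the exponent $5/4$.
\end{abstract}

\section{Introduction}

Many learning tasks amount to minimizing the average of $n$ smooth losses. Stochastic gradient descent (SGD) finds a point with gradient norm at most $\epsilon$ after $O(\epsilon^{-4})$ stochastic gradients \cite{GL}. Variance reduction lowers this cost to $O(\epsilon^{-3})$, and to $O(n+\sqrt n\,\epsilon^{-2})$ when the sum is finite \cite{SPIDER,SNVRG,PAGE}.

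These gains rely on more access to the data than SGD needs. Methods with a gradient table, such as SAG \cite{SAG} and SAGA \cite{SAGA}, must know which summand produced each gradient. Methods based on gradient differences, such as SVRG \cite{SVRG}, SARAH \cite{SARAH} and SPIDER \cite{SPIDER}, must evaluate one summand at two points. Neither is available when, for instance, each request is served by a random device that returns one gradient anonymously. We call such gradients \emph{unlabeled}.

The two requirements have been examined separately. Arjevani \cite{Arj17} showed that hiding the indices forces $\Omega(n^2)$ queries at high accuracy. Arjevani, Daniely, Jegelka and Lin \cite{ADJL} showed that $\tO(n^2)$ unlabeled gradients recover a full gradient exactly. They combined this with SVRG for convex problems, and the resulting method still evaluates each sample at two points. For nonconvex problems with smooth stochastic gradients, Arjevani \emph{et al.} \cite{ACDFSW} proved that the rate $\epsilon^{-3}$ is optimal with two points per sample, and left open whether one point suffices. When both requirements are dropped, the available options are SGD and gradient descent with exact recovery at every step. To our knowledge, no better method and no matching lower bound were known.

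This leads to the question addressed here: \textit{How much variance reduction is possible from unlabeled stochastic gradients alone?} We answer it, up to logarithmic factors, for all numbers of summands and all noise levels above the target accuracy. There are three regimes. If $n\ge\sigma^2/\epsilon^2$, SGD cannot be improved. If $\sigma/\epsilon$ lies between $n^{1/2}$ and $n^{3/4}$, a descent step costs $\sigma\sqrt n/\epsilon$ queries on average. For larger $\sigma$, the cost per step stays at $n^{5/4}$, compared with $n^2$ for exact recovery.

The upper bound rests on two new estimators of gradient differences. Both use the set of gradient values present at a point, which is much cheaper to learn than their multiplicities. We combine them through nested reference points, as in \cite{SNVRG}. One of them smooths a function on a graph by a partition of unity, a standard tool in Lipschitz extension \cite{LN}. For the lower bound, we construct smooth summands that exchange their gradient values, so that the mean gradient changes while the observed distribution hardly does. We conceal the exchange by moment matching, a technique from lower bounds for support-size estimation \cite{RRSS,WY}. We then force the algorithm to solve many such problems in sequence, following the chain principle of \cite{CDHS,ACDFSW}.

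\section{Problem Statement}

We first specify the problem and the oracle. We then review the two existing solvers, and explain why missing labels make gradient differences hard to estimate.

\subsection{Finite-sum optimization with unlabeled stochastic gradients}

Given differentiable functions $f_1,\dots,f_n:\R^d\to\R$, we seek $\hat x$ such that
\begin{align}
\|\nabla f(\hat x)\|\le\epsilon,\qquad\text{where}\quad f(x):=\frac1n\sum_{i=1}^nf_i(x).\label{eq:goal}
\end{align}

\begin{Assumption}[Smoothness]\label{as:L}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{Assumption}
\begin{Assumption}[Bounded gap]\label{as:D}
It holds that $f(0)-\inf f\le\Delta$.
\end{Assumption}
\begin{Assumption}[Variance]\label{as:V}
For every $x$, it holds that $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$. The value $\sigma=\infty$ is allowed.
\end{Assumption}

A query at $x$ returns the vector $\nabla f_i(x)$ and nothing else. The index $i$ is uniform on $\{1,\dots,n\}$ and is drawn afresh for each query. Algorithms know $n,L,\Delta,\sigma,\epsilon$, and may be adaptive and randomized.

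Replacing $f_i(x)$ by $(L/\epsilon^2)f_i(\epsilon x/L)$ reduces the problem to $L=\epsilon=1$, with gap and noise level
\begin{align}
T:=L\Delta/\epsilon^2,\qquad v:=\sigma/\epsilon.\label{eq:Tv}
\end{align}
We use this normalization unless stated otherwise, and assume $T\ge2$ and $v\ge1$. Let $N(n,T,v)$ be the least query budget with which, in every dimension, some algorithm attains \eqref{eq:goal} with probability at least $2/3$ on all instances satisfying Assumptions \ref{as:L}--\ref{as:V}. A tilde over $O$, $\Omega$ or $\Theta$ hides powers of $\ln(nT)$, and of the logarithm of the inverse failure probability when one is specified.

\subsection{SGD and exact gradient recovery}

SGD gives $N=O(Tv^2)$ \cite{GL}. Finiteness of the sum offers an alternative. At a fixed point, each possible answer has a probability that is a multiple of $1/n$. Rounding the empirical frequencies of $\lceil2n^2\ln(2n/\delta)\rceil$ answers therefore recovers $\nabla f(x)$ exactly with probability at least $1-\delta$ \cite[Lemma 1]{ADJL}. Gradient descent then gives $N=\tO(Tn^2)$.

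The \emph{support} $\{\nabla f_i(x):1\le i\le n\}$ is cheaper to learn. By a union bound, $\lceil n\ln(n/\delta)\rceil$ queries reveal all of it with probability at least $1-\delta$.

\subsection{Impact of missing labels on gradient differences}\label{sec:impact}

As $x$ moves along a segment, view the $n$ gradients as particles that move with bounded speed. A query shows the position of one random particle. Suppose most particles sit at two distant locations, and the others form a dense row between them. If every particle in the row advances by one place, the row looks as it did before. Yet one particle has in effect been carried from one end to the other, and the mean has changed. Detecting this by counting the particles at the two ends takes about $n^2$ queries.

This mechanism has two weaknesses. The motion becomes visible if we compare the supports at two sufficiently close points. Also, a dense row must be short, since it has at most $n$ particles. Each weakness yields an estimator in the next section.

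\section{Algorithm Development}

Fix points $x\ne y$ and a parameter $S\ge1$. Write
\[
r:=\|y-x\|,\qquad g_i(t):=\nabla f_i(x+t(y-x)),\qquad V(t):=\{g_i(t):1\le i\le n\}.
\]
Each $g_i$ is $r$-Lipschitz on $\R$. A query ``at time $t$'' is a query at $x+t(y-x)$. We describe two estimators of $\nabla f(y)-\nabla f(x)$ with target error $r/S$, and then the optimization method.

\subsection{Estimating differences by nearest-neighbor matching}

Let $I:=\lceil10nS\rceil$. A trial draws $t$ uniformly from $[0,1]$ and, independently, $j$ uniformly from $\{1,\dots,I\}$. It sets $h:=2^{-j}$, learns $V(t)$, and makes one more query at time $t+h$. If $g$ is the answer and $a$ is a nearest point to $g$ in $V(t)$, the trial returns
\begin{align}
(g-a)/h.\label{eq:match}
\end{align}
The \emph{matching estimator} averages independent trials. The random scale $h$ makes significant mismatches unlikely, however the particles are arranged.

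\subsection{Estimating differences by a telescoping potential}

Matching pays for a new support in every trial. The second estimator learns a fixed collection of supports once, and builds a control variate from them. Let
\[
H:=\lceil(nS^2)^{1/3}\rceil+1,\qquad\rho:=r/H,\qquad V_k:=V(k/H)\quad(0\le k\le H).
\]
For $0\le k<H$, \emph{layer} $k$ is the bipartite graph on the vertices $(k,a)$, $a\in V_k$, and $(k+1,a')$, $a'\in V_{k+1}$, with an edge whenever $\|a-a'\|\le\rho$. Its connected components are called \emph{blocks}. Although we cannot tell which edge a particle follows, we know that it stays in its block while crossing the layer.

Two blocks in consecutive layers are \emph{adjacent} if they share a vertex. Let $\mathrm{dist}$ be the resulting graph distance between blocks, possibly infinite. Choose the location $a(C)\in\R^d$ of one vertex in each block $C$, and define
\begin{align}
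\omega_C(C'):=\Big(e^{-\mathrm{dist}(C,C')/H}-\frac1{2nH}\Big)_+,\qquad
\phi(C):=\frac{\sum_{C'}\omega_C(C')\,a(C')}{\sum_{C'}\omega_C(C')}.\label{eq:phi}
\end{align}
Let $\phi_k^+(a)$ and $\phi_k^-(a)$ be the values of $\phi$ on the blocks containing $(k,a)$ in layers $k$ and $k-1$, respectively. At the two ends, set $\phi_0^-(a):=a$ and $\phi_H^+(a):=a$. Put $u_k:=\phi_k^+-\phi_k^-$.

A trial draws $k$ uniformly from $\{1,\dots,H-1\}$ and queries at times $0$, $k/H$ and $1$. With answers $a,a',a''$, it returns
\begin{align}
u_0(a)+(H-1)\,u_k(a')+u_H(a'').\label{eq:pot}
\end{align}
The \emph{potential estimator} averages independent trials. Each term of \eqref{eq:pot} depends on one answer, so the three answers need not come from the same summand.

\subsection{Nested variance reduction without labels}

Algorithm \ref{alg} takes normalized gradient steps. It estimates the gradient from scratch once every $P$ steps, and connects the other iterates to earlier ones through differences over dyadic intervals. We take $P=1$ if $v\le\sqrt n$. Otherwise, $P$ is the largest power of two not exceeding $v/\sqrt n$ if $v\le n^{3/4}$, and not exceeding $n^{3/4}$ if $v>n^{3/4}$.

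\begin{algorithm}[t]
\caption{Nested Variance Reduction with Unlabeled Gradients ($L=\epsilon=1$)}\label{alg}
\begin{algorithmic}
\REQUIRE period $P$; failure probability $\delta$
\STATE Set $x^0=0$ and $\eta=1/(4+4\log_2P)$; run each estimator with failure probability $\delta/(8T+1)$
\FOR{$k=0,1,\dots,\lfloor8T\rfloor$}
\IF{$P$ divides $k$}
\STATE Let $\hat g^k$ estimate $\nabla f(x^k)$ within $\eta$, by the cheaper of exact recovery and a geometric median of means
\ELSE
\STATE Let $2^j$ be the largest power of two dividing $k$
\STATE Let $D^k$ estimate $\nabla f(x^k)-\nabla f(x^{k-2^j})$, by the cheaper of the two estimators with $S=2^j/\eta$
\STATE Set $\hat g^k=\hat g^{k-2^j}+D^k$, with $D^k=0$ if the two points coincide
\ENDIF
\STATE If $\|\hat g^k\|\le3/4$, return $x^k$; otherwise set $x^{k+1}=x^k-\hat g^k/(2\|\hat g^k\|)$
\ENDFOR
\STATE Return $x^0$
\end{algorithmic}
\end{algorithm}

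\begin{Remark}
We count oracle queries and assume exact real arithmetic. The matching estimator uses steps as small as $2^{-I}$, so Algorithm \ref{alg} is meant to establish the complexity of the problem and is not proposed as a floating-point method.
\end{Remark}

\section{Theoretical Analysis}

In this section, we bound the cost of the two estimators, derive the complexity of Algorithm \ref{alg}, and state a matching lower bound. All proofs are in the appendices.

\subsection{Cost of estimating gradient differences}

\begin{Lemma}[Unlabeled differences]\label{lem:diff}
Under Assumption \ref{as:L} with $L=1$, either estimator attains error at most $\|y-x\|/S$ with probability at least $1-\delta$. The matching estimator and the potential estimator use, respectively,
\[
\tO(nS^2)\qquad\text{and}\qquad\tO(n^{4/3}S^{2/3}+S^2)
\]
queries. Here the hidden factors are powers of $\ln(2nS/\delta)$.
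\end{Lemma}

Neither bound depends on $\sigma$ or $d$. A difference spanning $S$ descent steps is needed once every $S$ steps. Its cost per step is therefore about $\min\{nS,\ n^{4/3}S^{-1/3}+S\}$. Over $1\le S\le n^{3/4}$, this is largest near $S=n^{1/4}$, where it is of order $n^{5/4}$.

\subsection{Complexity of the algorithm and a matching lower bound}

Define
\begin{align}
\Gamma:=\min\{v^2,\ v\sqrt n,\ n^{5/4}\}.
\end{align}

\begin{Theorem}\label{thm:upper}
Under Assumptions \ref{as:L}--\ref{as:V}, Algorithm \ref{alg} attains \eqref{eq:goal} with probability at least $1-\delta$, using
\[
\tO\big(\min\{v^2,n^2\}+T\,\Gamma\big)
\]
unlabeled stochastic gradients.
\end{Theorem}

The lower bound makes the mechanism of Section \ref{sec:impact} quantitative. In the next lemma, $\nu$ particles carry a net amount of about $w$ particles across an interval in $J$ rounds. The direction $s$ of the transfer is hidden.

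\begin{Lemma}[Hidden transport]\label{lem:transport}
Let $K\ge32$, $\nu$, $w$ and $J$ be integers with $48K^3\le w\le\nu/20$ and $w\le J\le w^2/(16K)$. Put $Q:=4K^3$ and $M:=\lfloor\nu/(12Q)\rfloor$. For each $s\in\{\pm1\}$ there are random $1$-Lipschitz paths $p_1,\dots,p_\nu:[0,4J]\to[0,M]$, with fixed starting points that do not depend on $s$, having the following properties.

(i) The function $m(\tau):=\frac1{Mw}\sum_i(p_i(\tau)-p_i(0))$ always satisfies $|m(\tau)|\le3$ and $s\,m(4J)\ge1/2$.

(ii) Draw the paths once, and answer each query $\tau$ by $p_i(\tau)$ with a fresh uniform $i$. There is a reference oracle, not depending on $s$, such that the transcripts of any adaptive algorithm with at most $q$ queries to the two oracles have total variation distance at most
\begin{align}
\frac{5w\sqrt q}{\nu}+\frac wJ\sqrt{\frac{300Qq}{\nu}}+25JMe^{-2K}.\label{eq:tv}
\end{align}
\end{Lemma}

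The first term of \eqref{eq:tv} accounts for counting particles at the two ends, and the second for observing individual rounds. With $J\approx\sqrt\nu$ and $w\approx\nu^{1/4}$, both strategies need about $\nu^{3/2}$ queries. In the hard instance, one such transfer occupies about $J/w\approx\nu^{1/4}$ descent steps, which again gives the exponent $5/4$.

\begin{Theorem}\label{thm:lower}
There is a universal constant $c>0$ such that, for all $n\ge1$, $T\ge2$ and $v\in[1,\infty]$,
\[
N(n,T,v)\ \ge\ c\,\min\{v^2,n^2\}+\frac{c\,T\,\Gamma}{\ln^{20}(2nT)}.
\]
\end{Theorem}

Together, Theorems \ref{thm:upper} and \ref{thm:lower} give
\begin{align}
N(n,T,v)=\widetilde\Theta\big(\min\{v^2,n^2\}+T\min\{v^2,\ v\sqrt n,\ n^{5/4}\}\big).
\end{align}
Table \ref{tab} compares this with other forms of access. Its second row follows from Algorithm \ref{alg} with $P\approx\min\{v,n\}$, because two points per sample give a difference at cost $\tO(S^2)$. The second evaluation point thus yields a polynomial saving in the cost per step in all three regimes.

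\begin{table}[t]
\centering
\caption{Queries for finding an $\epsilon$-stationary point, with $T=L\Delta/\epsilon^2$ and $v=\sigma/\epsilon$.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
\hline
access & queries\\
\hline
indices available \cite{SPIDER,PAGE} & $O(\min\{v^2,n\}+T\min\{v,\sqrt n\})$\\
hidden indices, two points per sample & $\tO(\min\{v^2,n^2\}+T\min\{v,n\})$\\
hidden indices, one point, from \cite{GL,ADJL} & $\tO(T\min\{v^2,n^2\})$\\
hidden indices, one point, this paper & $\widetilde\Theta(\min\{v^2,n^2\}+T\min\{v^2,v\sqrt n,n^{5/4}\})$\\
\hline
\end{tabular}
\end{table}

Taking $n=\lceil v^2\rceil$ in Theorem \ref{thm:lower} gives a statement about general stochastic optimization.

\begin{Corollary}\label{cor}
Let $\epsilon\le\sigma<\infty$ and $L\Delta\ge2\epsilon^2$. With one gradient per sample, finding an $\epsilon$-stationary point requires $\widetilde\Omega(L\Delta\sigma^2/\epsilon^4)$ samples in the worst case, even if every sample function has an $L$-Lipschitz gradient.
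\end{Corollary}

This answers the single-query question of \cite{ACDFSW} for oracles that return gradients only: the rate $\epsilon^{-3}$ is unattainable, and SGD is optimal up to logarithmic factors. The oracles in \cite{ADJL,ACDFSW} also report function values. Theorem \ref{thm:upper} holds when values are reported, but our lower bound does not cover that case.

\section{Conclusions}

We determined the complexity of smooth nonconvex finite-sum optimization from unlabeled stochastic gradients, up to logarithmic factors. When there are many summands, their smoothness gives essentially no advantage over SGD. When there are few, the supports of the gradient distributions can partly replace the missing labels, and the cost per descent step is at most about $n^{5/4}$ for any variance.

Questions that remain open include the exact logarithmic factors, the benefit of observing function values, and the optimal one-point complexity for convex summands.

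\appendices

\section{Proof of Lemma \ref{lem:diff}}

Each support costs $\tO(n)$ queries, with enough repetitions that all supports are correct with probability at least $1-\delta/2$. It therefore suffices to analyze the experiment in which they are given exactly.

We use the following consequence of McDiarmid's inequality. The average of $N_0$ i.i.d. vectors of norm at most $U$ is, with probability at least $1-\delta/2$, within
\begin{align}
U\big(1+\sqrt{2\ln(2/\delta)}\big)/\sqrt{N_0}\label{eq:conc}
\end{align}
of its mean. Write $\bar g:=\frac1n\sum_ig_i$, so that the target is $\bar g(1)-\bar g(0)$.

\subsection{Matching estimator}

Let $i$ be the hidden index of the last query. Since $g_i(t)\in V(t)$, we have $\|g-a\|\le rh$ and $\|g_i(t)-a\|\le2rh$. In particular, \eqref{eq:match} has norm at most $r$. Split it as
\begin{align}
\frac{g_i(t+h)-g_i(t)}h+\frac{g_i(t)-a}h.\label{eq:split}
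\end{align}
Given $h$, the first term has mean $\frac1h\int_0^h(\bar g(1+u)-\bar g(u))\,du$. This is within $rh$ of the target, and $\E h\le1/I$.

For the second term, fix $t$ and $i$, and let $d_{i'}:=\|g_i(t)-g_{i'}(t)\|$. Its norm is at most $\sum_{i'}2^jd_{i'}\ind\{2^jd_{i'}\le2r\}$. For each $i'$, the sum over $j$ is a geometric series bounded by $4r$. Since $j$ is independent of $(t,i)$, the expected norm is at most $4rn/I$.

The total bias is at most $5rn/I\le r/(2S)$. By \eqref{eq:conc}, $\tO(S^2)$ trials suffice, and each costs $\tO(n)$ queries.

\subsection{Potential estimator}

The analysis relies on the following geometric fact. A single block can have diameter of order $n\rho$, but a path through many blocks pays this amount only once.

\begin{Lemma}\label{lem:diam}
If $a$ and $a'$ are locations of vertices in blocks $C$ and $C'$, then
\[
\|a-a'\|\le\big(2n+1+\mathrm{dist}(C,C')\big)\rho.
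\]
\end{Lemma}

\begin{proof}
Fix a unit vector $e$. Let $b_k(1)\le\dots\le b_k(n)$ be the numbers $\langle e,g_i(k/H)\rangle$ in increasing order, and define
\[
\Phi_k(j):=\max_{1\le l\le j}\ \big(b_k(l)-2\rho l\big).
\]
Then $0\le b_k(j)-\Phi_k(j)\le2n\rho$. Every particle moves by at most $\rho$ in a layer, so
\[
|b_{k+1}(j)-b_k(j)|\le\rho,\qquad|\Phi_{k+1}(j)-\Phi_k(j)|\le\rho.
\]
Moreover,
\begin{align}
|b_k(j')-b_k(j)|\le2\rho\quad\Longrightarrow\quad\Phi_k(j')=\Phi_k(j),\label{eq:flat}
\end{align}
because for $j<l\le j'$ we then have $b_k(l)-2\rho l\le b_k(j)-2\rho j$.

Assign to the vertex $(k,a)$ the value $\Phi_k(j)$, where $b_k(j)=\langle e,a\rangle$. By \eqref{eq:flat}, the choice among ties does not matter. Two vertices on the same side of a block are linked by a chain of vertices on that side with consecutive distances at most $2\rho$. They therefore have the same value.

Now take an edge whose ends have ranks $j$ at time $k/H$ and $j'$ at time $(k+1)/H$. Both $b_{k+1}(j')$ and $b_{k+1}(j)$ are within $\rho$ of $b_k(j)$. Thus $\Phi_{k+1}(j')=\Phi_{k+1}(j)$, which is within $\rho$ of $\Phi_k(j)$.

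It follows that the values in one block differ by at most $\rho$. Adjacent blocks share a vertex, so the values at the two given vertices differ by at most $(\mathrm{dist}(C,C')+1)\rho$. Hence $\langle e,a-a'\rangle\le(2n+1+\mathrm{dist}(C,C'))\rho$ for every unit vector $e$.
\end{proof}

Put $U:=(2n+1+H\ln(2nH))\rho$. A weight $\omega_C(C')$ is nonzero only if $\mathrm{dist}(C,C')<H\ln(2nH)$. By Lemma \ref{lem:diam}, all points averaged in $\phi(C)$ are within $U$ of every vertex of $C$. This gives $\|u_0\|,\|u_H\|\le U$.

Let $C$ and $\widetilde C$ be adjacent. Their distances to any block differ by at most one, and $e^{1/H}-1\le2/H$. Therefore
\[
|\omega_C(C')-\omega_{\widetilde C}(C')|\le\frac2H\,e^{-\mathrm{dist}(C,C')/H}\le\frac2H\Big(\omega_C(C')+\frac1{2nH}\Big).
\]
Every block contains a particle, so there are at most $nH$ blocks. Also $\|\omega_C\|_1\ge\omega_C(C)\ge1/2$. Summing over $C'$ gives $\|\omega_C-\omega_{\widetilde C}\|_1\le4\|\omega_C\|_1/H$, so the normalized weights differ by at most $8/H$ in $\ell_1$. Centering both averages at a shared vertex yields $\|\phi(C)-\phi(\widetilde C)\|\le8U/H$. Thus $\|u_k\|\le8U/H$ for $0<k<H$, and \eqref{eq:pot} has norm at most $10U$.

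Consecutive positions of a particle are joined by an edge, so $\phi_k^+(g_i(k/H))=\phi_{k+1}^-(g_i((k+1)/H))$. Consequently,
\[
\sum_{k=0}^Hu_k\big(g_i(k/H)\big)=g_i(1)-g_i(0)\qquad\text{for every }i.
\]
Averaging over $i$ shows that \eqref{eq:pot} is unbiased. By \eqref{eq:conc}, it suffices to run $\tO(S^2U^2/r^2)=\tO(S^2n^2/H^2+S^2)$ trials. The supports cost $\tO(nH)$ queries. Substituting $H$ completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{thm:upper}}

We first bound the cost of an estimate from scratch. Exact recovery costs $\tO(n^2)$. If $v<\infty$, the mean of $\lceil160v^2/\eta^2\rceil$ answers is within $\eta/4$ of the gradient with probability at least $9/10$, by Chebyshev's inequality. Among logarithmically many independent means, at least two thirds are this accurate with the required probability. If two thirds of a collection of vectors are within $\eta/4$ of a point, their geometric median is within $\eta$ of it; see \cite{Minsker} and \cite[Lemma 2]{WLCG}. The cost is therefore $\tO(\min\{v^2,n^2\})$.

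There are at most $8T+1$ calls to estimators, each with fresh randomness. With probability at least $1-\delta$, all of them succeed; assume this. Since $\|x^k-x^{k-2^j}\|\le2^j$, each $D^k$ has error at most $\eta$. Every $\hat g^k$ is the sum of one estimate from scratch and at most $\log_2P$ differences. Hence
\[
\|\hat g^k-\nabla f(x^k)\|\le1/4.
\]
A point returned inside the loop thus has gradient norm at most $1$. At any other iteration, smoothness gives
\[
f(x^{k+1})\le f(x^k)-\tfrac12\big(\|\hat g^k\|-\tfrac14\big)+\tfrac18\le f(x^k)-\tfrac18.
\]
By Assumption \ref{as:D}, this happens at most $8T$ times, so the algorithm returns inside the loop.

At most $8T/2^j$ iterations use a difference of span $2^j$. By Lemma \ref{lem:diff}, the number of queries is
\[
\tO\Big(\Big(1+\frac TP\Big)\min\{v^2,n^2\}+T\sum_{j\ge0:\,2^j<P}\min\big\{n2^j,\ n^{4/3}2^{-j/3}+2^j\big\}\Big).
\]
If $v\le\sqrt n$, the sum is empty and the bound is $\tO(Tv^2)$. If $\sqrt n<v\le n^{3/4}$, the bound is $\tO(v^2+Tv^2/P+TnP)=\tO(v^2+Tv\sqrt n)$. If $v>n^{3/4}$, then $n^2/P\le2n^{5/4}$. Each summand is also at most $2n^{5/4}$, by its first entry when $2^j\le n^{1/4}$ and by its second entry otherwise.\hfill$\square$

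\section{Lemma \ref{lem:round} and Its Proof}\label{app:round}

We construct one round of transport on a circle. Let $K,Q,M,\nu$ be as in Lemma \ref{lem:transport}. Since $\nu\ge240Q$, we have $M\ge20$ and
\[
q_0:=\lfloor\nu/(150Q)\rfloor\ge\nu/(300Q).
\]

\emph{Packet sizes.} For $1\le j\le K$, let $c_j:=\prod_{l\ne j}l^2/(l^2-j^2)$, with $l$ ranging over $1,\dots,K$. These are the Lagrange weights for evaluating at zero a polynomial of degree less than $K$ from its values at $1^2,\dots,K^2$. They satisfy
\[
|c_j|=\frac{2(K!)^2}{(K-j)!\,(K+j)!}\le2.
\]
For $b\in\{\pm1\}$, put $\lambda_j^b:=2(bc_j)_+/j^2$. Applying the interpolation identity to monomials gives
\begin{align}
\sum_j(\lambda_j^{+1}-\lambda_j^{-1})\,j^{2e}=\begin{cases}2,&e=1,\\0,&2\le e\le K.\end{cases}\label{eq:moments}
\end{align}
In particular, $\sum_j\lambda_j^bj^2=\bar\lambda+b$, where $\bar\lambda:=\sum_j|c_j|\le2K$.

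\emph{A round with sign $b$.} Each integer site $\ell$ of the circle $\R/M\mathbb Z$ starts with $3Q$ particles. Independently for each $\ell$ and $j$, site $\ell$ forms $\mathrm{Poisson}(\lambda_j^b)$ \emph{moving} packets and $\mathrm{Poisson}(\lambda_j^{-b})$ \emph{resting} packets of $j^2$ particles each. Every packet receives an independent uniform offset $u\in(0,1)$.

Let $X_\ell$ be the number of particles in the moving packets of site $\ell$, and $Z_\ell$ the number in all its packets. Call the outcome \emph{regular} if $Z_\ell<Q$ for all $\ell$. A regular round has four phases of unit duration, with constant speeds in each phase.
\begin{enumerate}
\item Every packet advances by its offset $u$.
\item Moving packets advance by $1$, and resting packets stay where they are.
\item Every packet moves back by $u$. Moving packets from site $\ell$ are now at $\ell+1$, and resting packets are at $\ell$.
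\item Every site $\ell$ sends $Q+b-X_\ell$ particles to $\ell+1$ and $Q$ particles to $\ell-1$.
\end{enumerate}
Phase 4 is feasible: $Q+b-X_\ell\ge0$, and $Q-b+X_{\ell-1}\ge0$ particles remain at $\ell$. All speeds are at most one. The net flow from $\ell$ to $\ell+1$ over the round is exactly $b$, so every site ends with $3Q$ particles.

Add $\nu-3QM$ idle particles at a separate location $\perp$. The oracle $\mathcal R_b$ draws the packets once, conditioned on regularity. It answers a query $\tau\in[0,4]$ by the location at time $\tau$ of a uniformly random one of the $\nu$ particles.

\begin{Lemma}\label{lem:round}
For any adaptive algorithm with at most $q_0$ queries, the transcripts under $\mathcal R_{+1}$ and $\mathcal R_{-1}$ have total variation distance at most $23Me^{-2K}$.
\end{Lemma}

\begin{proof}
We may assume that the algorithm is deterministic and makes exactly $q_0$ queries. Put $\gamma:=e^{1-2K}$. We may also assume $M\gamma\le1/2$, since otherwise the claim is trivial. In this proof, $\E$ refers to the Poisson law \emph{without} conditioning on regularity.

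\emph{Step 1: the mean configuration does not depend on $b$.} Let $\mu_\tau$ be the counting measure of the particles at time $\tau$. In phases 1--3,
\begin{align}
\mu_\tau=(\nu-3QM)\delta_\perp+3Q\sum_\ell\delta_\ell+\sum_{\text{packets}}(\text{size})\,\big(\delta_{\text{current location}}-\delta_{\text{initial site}}\big).\label{eq:mu1}
\end{align}
In phase 4, with $\tau':=\tau-3$,
\begin{align}
\mu_\tau=(\nu-3QM)\delta_\perp+\sum_\ell\big[(Q-b)\delta_\ell+(Q+b)\delta_{\ell+\tau'}+Q\delta_{\ell-\tau'}+X_\ell(\delta_{\ell+1}-\delta_{\ell+\tau'})\big].\label{eq:mu2}
\end{align}
We use these formulas on irregular outcomes too, where they define signed measures of total mass $\nu$.

In phases 1 and 3, the two types of packets have the same spatial distribution after summing over sites. In phase 2, both types are spread uniformly over the circle. Since their mean masses per site add up to $2\bar\lambda$, the mean of \eqref{eq:mu1} does not depend on $b$. In \eqref{eq:mu2}, we have $\E X_\ell=\bar\lambda+b$, and the terms containing $b$ add up to $b\sum_\ell(\delta_{\ell+1}-\delta_\ell)=0$.

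Describe a packet by $j$ and by $o=(\ell,\text{type},u)$. Let $\widetilde\Pi$ be the Poisson process of packets minus its intensity. We have shown that
\begin{align}
\mu_\tau=\bar\mu_\tau+\int j^2\,\kappa_\tau^o\ \widetilde\Pi(dj,do),\label{eq:centered}
\end{align}
where neither $\bar\mu_\tau$ nor $\kappa_\tau^o$ depends on $b$. The signed measure $\kappa_\tau^o$ has norm at most $2$ and is supported on the arc $[\ell,\ell+2]$.

\emph{Step 2: moment matching.} Call a sequence of answers $y_1,\dots,y_{q_0}$ \emph{sparse} if each arc $[\ell,\ell+2]$ contains at most $K$ of them. For a measurable set $\mathcal E$ of sparse sequences, define the iterated integral
\[
\mathcal I(\mathcal E):=\nu^{-q_0}\int_{\mathcal E}\mu_{\tau_1}(dy_1)\cdots\mu_{\tau_{q_0}}(dy_{q_0}),
\]
where $\tau_l$ is the query chosen after seeing $y_1,\dots,y_{l-1}$. On a regular outcome, this is the conditional probability of $\mathcal E$.

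Substitute \eqref{eq:centered} and expand. The iterated integral is multilinear in its kernels, including when the times are adaptive. Each term is thus the integral of a bounded function of $p$ packets against $\widetilde\Pi^{\otimes p}$, for some $p\le q_0$.

By the moment--cumulant formula for Poisson processes, $\E\widetilde\Pi^{\otimes p}$ is a sum over partitions of the $p$ factors into parts of size at least two. The factors in a part share one packet, which is integrated against the intensity. A part of size $e$ depends on $b$ only through $\sum_j\lambda_j^{b}j^{2e}$ and $\sum_j\lambda_j^{-b}j^{2e}$. For $e\le K$, these do not depend on $b$, by \eqref{eq:moments}. A part of size $e>K$ places $e$ answers in one arc, so the corresponding term vanishes on $\mathcal E$. Hence $\E\,\mathcal I(\mathcal E)$ is the same for both signs.

\emph{Step 3: irregular outcomes.} Packet sizes are at most $K^2$, and $e^x-1\le2x$ on $[0,1]$. Thus $\E e^{Z_\ell/K^2}\le e^{4\bar\lambda/K^2}\le e$, and
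\[
\E\big[e^{Z_\ell/(2K^2)}\ind\{Z_\ell\ge Q\}\big]\le e^{1-Q/(2K^2)}=\gamma.
\]
In particular, the probability of regularity is at least $1-M\gamma\ge1/2$. It does not depend on $b$.

The only coefficients in $\mu_\tau$ that can be negative are $3Q-Z_\ell$ and $Q+b-X_\ell$. The negative part of $\mu_\tau$ therefore has mass at most $Z^*:=\sum_\ell Z_\ell\ind\{Z_\ell\ge Q\}$, and
\[
|\mathcal I(\mathcal E)|\le(1+2Z^*/\nu)^{q_0}\le e^{Z^*/(2K^2)}.
\]
By independence of the sites, irregular outcomes contribute at most $M\gamma(1+\gamma)^M\le2M\gamma$ in absolute value to $\E\,\mathcal I(\mathcal E)$. With Step 2, the probabilities of $\mathcal E$ under $\mathcal R_{+1}$ and $\mathcal R_{-1}$ differ by at most $8M\gamma\le22Me^{-2K}$.

\emph{Step 4: sequences that are not sparse.} In a regular round, a particle starting at $\ell$ stays in $[\ell-1,\ell+2]$. An arc $[\ell,\ell+2]$ thus never holds more than $18Q$ particles. Under either oracle, the answers fail to be sparse with probability at most
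\[
M\binom{q_0}{K+1}\Big(\frac{18Q}\nu\Big)^{K+1}\le M(0.12)^{K+1}\le Me^{-2K}.
\]
Adding the two bounds completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:transport}}

\emph{Construction.} Let $\beta:=w/J\le1$. Draw independent signs $b_1,\dots,b_J$ with mean $s\beta$, and put $W_l:=b_1+\dots+b_l$. Condition on the event
\[
\mathcal G:=\{|W_l-s\beta l|\le w/2\text{ for all }l\le J\}.
\]
By Hoeffding's maximal inequality, its complement has probability at most $2e^{-w^2/(8J)}\le2e^{-2K}$. On $\mathcal G$, we have $|W_l|\le2w$ and $sW_J\ge w/2$. Given the signs, run $J$ independent regular rounds in succession, the $l$-th with sign $b_l$.

Cut the circle at site $0$ to obtain the interval $[0,M]$. Start with $3Q$ particles at each interior site, and divide the remaining particles as evenly as possible between the two endpoints. In the open interval, particles move exactly as on the circle. A particle that reaches an endpoint stops there. Whenever a particle on the circle leaves or passes through site $0$, a particle waiting at the appropriate endpoint takes over its motion.

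The open interval never holds more than $3QM\le\nu/4$ particles. In one round there are at most $4Q$ departures from the endpoints, and equally many arrivals. After round $l$, the configuration is the initial one with $W_l$ particles moved from $0$ to $M$. Since $12Q\le w\le\nu/20$, neither endpoint runs empty, and their counts always differ by at most $1+4w+8Q\le6w$. We obtain $1$-Lipschitz paths $p_1,\dots,p_\nu$.

\emph{Proof of (i).} At the end of round $l$, we have $m(4l)=W_l/w$. At most $3QM$ particles move at any time, so within a round $m$ changes by at most $12Q/w\le1$. Both claims follow.

\emph{Proof of (ii).} We modify the oracle in four steps and add the resulting total variation distances.

First, whenever the sampled particle is at an endpoint, report $0$ or $M$ according to a fair coin. Given the paths, this changes two probabilities by at most $3w/\nu$ each, and the new probabilities are at least $3/8$. The Kullback--Leibler divergence per query is at most the $\chi^2$-divergence, which is at most $48w^2/\nu^2$. By the chain rule and Pinsker's inequality, this step costs at most $5w\sqrt q/\nu$. A query in round $l$ can now be answered using $\mathcal R_{b_l}$ alone, by mapping $\perp$ and site $0$ to a fair coin.

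Second, remove the conditioning on $\mathcal G$. This costs at most $2e^{-2K}$.

Third, describe each $\mathcal R_b$ by the conditional law of its next answer given its past queries and answers. In each round $l$, use the conditional laws of $\mathcal R_{+1}$ for the first $q_0$ queries to that round, and those of $\mathcal R_{b_l}$ afterwards. Make this change one round at a time, treating the other rounds as part of the algorithm. The two experiments use the same conditional laws after the first $q_0$ queries to the round. By Lemma \ref{lem:round}, all $J$ changes together cost at most $23JMe^{-2K}$.

The oracle now reads $b_l$ only when round $l$ receives more than $q_0$ queries, so it reads at most $q/q_0$ signs. Fourth, replace the signs by unbiased ones. An unread sign is independent of the past, and reading it contributes divergence at most $\beta^2$. This step costs at most $\beta\sqrt{q/q_0}\le(w/J)\sqrt{300Qq/\nu}$.

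The final oracle does not depend on $s$, and the four costs add up to at most \eqref{eq:tv}.\hfill$\square$

\section{Lemma \ref{lem:chain} and Its Proof}\label{app:chain}

We next build an objective with $R$ stages. Its variables are a clock $t\in\R$, a probe $x\in\R^K$, and registers $z_1,\dots,z_R\in\R^K$. Stage $r$ has a signal $s_r\in\{\pm1\}^K$, a key $\alpha_r\in\{\pm1\}^K$, and a mask $\zeta_{r,j}:=s_{r,j}\alpha_{r,j}$. The stage is completed by writing its key into $z_r$. Completing stage $r-1$ reveals the mask $\zeta_r$, while the signal $s_r$ must be learned from noisy gradients.

Let $\theta(u):=\sin^2(\pi u/2)$ on $[0,1]$, with $\theta=0$ to the left and $\theta=1$ to the right. Let $\chi(u):=\theta(2-|u|)$. Define $A$ and $B$ by $A(0)=B(0)=0$ and
\[
A'(t)=2\theta(t-10R-2)-1,\qquad B'(u)=\theta(u)\,\theta(15-u),
\]
so that $0\le B\le15$. Put $\gamma_0:=1$, $\gamma_{R+1}:=0$, and
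\begin{align}
\gamma_r&:=\prod_{j=1}^K\theta(\alpha_{r,j}z_{r,j})\qquad(1\le r\le R),\nonumber\\
\xi_j&:=t-\sum_{r=1}^R\chi(t-10r)\,\gamma_{r-1}\,\zeta_{r,j}\tanh z_{r,j}\qquad(1\le j\le K),\nonumber\\
G&:=40K\Big[A(t)+3\sum_{r=1}^RB(t-10r)(1-\gamma_r)-\sum_{r=1}^R\gamma_r\Big]\nonumber\\
&\qquad+\sum_{r=1}^R\sum_{j=1}^K\Big[(|z_{r,j}|-1)_+^2-\gamma_{r+1}\big(1+\alpha_{r,j}\tanh z_{r,j}\big)\Big],\nonumber\\
F_0&:=G+6\sum_{j=1}^K\sqrt{1+(x_j-\xi_j)^2}.\label{eq:F0}
\end{align}
The function $G$ drives the clock to the first incomplete stage. The last sum in \eqref{eq:F0} ties $x$ to $\xi$, and so passes any force on the probe to the register of that stage.

\begin{Lemma}\label{lem:chain}
Let $\psi_1,\dots,\psi_K:\R\to\R$ be continuously differentiable, with $\psi_j(0)=0$, $|\psi_j'|\le3$, and $\psi_j'=0$ outside $[5,10R+5]$. Suppose that $s_{r,j}\psi_j'\ge1/2$ on $[10r-4,10r+4]$ for all $r,j$. Let $F:=F_0+\sum_j\psi_j(x_j)$.

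(i) The gradient of $F_0$ is $O(K^2)$-Lipschitz, and $F(0)-\inf F=O(KR)$.

(ii) At every point with $\gamma_R=0$, it holds that $\|\nabla F\|>\epsilon_0:=1/(400\sqrt K)$.
\end{Lemma}

\begin{proof}
(i) For each $t$, at most one of the functions $\chi(t-10r)$ and at most two of the functions $B'(t-10r)$ are nonzero. All first partial derivatives of $\xi_j$ are bounded by $3$, and all second partial derivatives are $O(1)$ almost everywhere. The gradient of $F_0$ is locally Lipschitz, and each entry of its Hessian is $O(K)$ almost everywhere.

Each row of the Hessian has $O(K)$ nonzero entries. Indeed, $z_r$ interacts only with $t,x,z_{r-1},z_r,z_{r+1}$, while $t$ and $x$ interact only with each other and with registers for which $|t-10r|\le15$. The operator norm is therefore $O(K^2)$.

Finally, $F(0)=6K$, $|\psi_j|\le30R$, and $G\ge-40K(11R+3)-2KR$. These bounds give the claim about the gap.

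(ii) Suppose that $\gamma_R=0$ and $\|\nabla F\|\le\epsilon_0$. The derivative in $x_j$ shows that $|x_j-\xi_j|\le1$, since $6/\sqrt2>3+\epsilon_0$. Hence $\chi(t-10r)>0$ implies $|x_j-10r|\le4$, and therefore $s_{r,j}\psi_j'(x_j)\ge1/2$.

For a coordinate $y$ of $(t,z)$, define
\[
D_y:=\partial_yG+\sum_j\psi_j'(x_j)\,\partial_y\xi_j=\partial_yF+\sum_j\partial_{x_j}F\ \partial_y\xi_j.
\]
The second expression gives $|D_y|\le(1+3\sqrt K)\epsilon_0\le1/100$.

Consider a coordinate with $u:=\alpha_{r,j}z_{r,j}<1$. As a function of $\gamma_r$, the quantity $G$ has derivative at most $-40K$. The dependence of $\xi$ on $\gamma_r$ contributes at most $3K$ in absolute value. Adding the terms in which $z_{r,j}$ appears directly, we obtain
\begin{align}
\frac1{100}\ge-\alpha_{r,j}D_{z_{r,j}}\ge37K\,\frac{\partial\gamma_r}{\partial u}+\frac{\gamma_{r+1}+\frac12\chi(t-10r)\gamma_{r-1}}{\cosh^2u}+2(-u-1)_+.\label{eq:force}
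\end{align}
All three terms on the right are nonnegative. The last one forces $u\ge-2$, so $1/\cosh^2u>0.07$. A coordinate with $u<1$ exists whenever $\gamma_r<1$. Thus
\begin{align}
\gamma_r<1\quad\Longrightarrow\quad\gamma_{r+1}+\tfrac12\chi(t-10r)\gamma_{r-1}<\tfrac17.\label{eq:imp}
\end{align}

Next, no $\gamma_r$ lies in $[1/4,9/10]$. Otherwise some coordinate has $0<\theta(u)\le1-1/(10K)$, and
\[
\frac{\partial\gamma_r}{\partial u}=\pi\gamma_r\sqrt{\frac{1-\theta(u)}{\theta(u)}}\ge\frac\pi{4\sqrt{10K}},
\]
which contradicts \eqref{eq:force}. Let $r^*\le R$ be the first index with $\gamma_{r^*}<1/4$. Then $\gamma_r>9/10$ for $r<r^*$, and \eqref{eq:imp} gives $\gamma_r<1/4$ for all $r\ge r^*$.

The bounds $|D_t|\le1/100$ and $|\sum_j\psi_j'\,\partial_t\xi_j|\le9K$ imply
\begin{align}
\Big|A'(t)+3\sum_{r=1}^RB'(t-10r)(1-\gamma_r)\Big|\le\frac14.\label{eq:clock}
\end{align}
If $t\le10r^*$, the expression inside the absolute value is at most $-1+3\cdot2/10=-2/5$. If $10r^*+1\le t\le10R+14$, some $r\ge r^*$ has $B'(t-10r)=1$, and the expression is at least $-1+9/4$. If $t>10R+14$, it is at least $1$.

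Therefore $t\in(10r^*,10r^*+1)$ and $\chi(t-10r^*)=1$. Since $\gamma_{r^*-1}>9/10$, this contradicts \eqref{eq:imp} at $r=r^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We prove the two terms separately. Below, $c$ denotes positive universal constants that may change from line to line.

\subsection{The term $\min\{v^2,n^2\}$}

We use a coin-testing argument, as in \cite{Arj17}. Let $f_i(x)=x^2/2-a_ix$ on $\R$, where the $a_i$ have mean $2s$ for an unknown sign $s$. The gap is $2\le T$, and any point with $|f'(x)|\le1$ reveals $s$. Taking all $a_i$ equal shows that $N\ge1$, which suffices if $\min\{v,n\}<16$.

Otherwise, put $l:=\max\{1,\lceil n/v\rceil\}\le n/8$. Let $\lfloor n/2\rfloor+sl$ of the $a_i$ equal $n/l$, let $\lfloor n/2\rfloor-sl$ equal $-n/l$, and let one equal zero if $n$ is odd. The variance is at most $n^2/l^2\le v^2$. Each query contributes divergence $O(l^2/n^2)$ between the two signs. Pinsker's inequality gives
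\begin{align}
N\ge c\,n^2/l^2\ge c\min\{v^2,n^2\}.\label{eq:coin}
\end{align}

\subsection{Parameters for the second term}

Set
\[
K:=\lceil10\ln(nT)\rceil+32,\qquad k:=\min\{v,n^{3/4}\},
\]
so that $\Gamma=\min\{k^2,k\sqrt n\}$. We must show that $N\ge cT\Gamma/K^{20}$.

Even with exact gradients, a randomized algorithm needs $\Omega(L\Delta/\epsilon^2)$ queries to reach an $\epsilon$-stationary point with probability at least $1/2$, in sufficiently high dimension \cite[Theorem 2]{CDHS}. Taking all summands equal gives $N\ge cT$, which suffices if $k<2000K^4$. Assume from now on that $k\ge2000K^4$, and put
\[
\nu:=\lfloor n/K\rfloor,\qquad w:=\lceil48K^3n/k\rceil,\qquad J:=\max\{w,\lceil\sqrt n\rceil\},\qquad R:=\Big\lfloor\frac{c_1Tw}{K^6J}\Big\rfloor,
\]
where $c_1\le1$ is a small universal constant fixed below. Since $n/k\ge n^{1/4}$, $w\le49K^3n/k$ and $\nu\ge n/(2K)$, the hypotheses of Lemma \ref{lem:transport} hold. Moreover, $M\ge n/(192K^4)$.

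If $R=0$, then $J/w\le\max\{1,k/\sqrt n\}$ gives $T\Gamma\le K^6k^2/c_1$, and \eqref{eq:coin} suffices. We therefore assume $R\ge1$.

\subsection{The random instance}

Draw all signals $s_r$ and keys $\alpha_r$ independently and uniformly. For each pair $(r,j)$, independently draw paths $p_1^{r,j},\dots,p_\nu^{r,j}$ from Lemma \ref{lem:transport} with sign $s_{r,j}$. Let $p_i(0)$ denote the common starting points, and $\bar p$ their average.

For $1\le j\le K$ and $1\le i\le\nu$, define $\psi_{j,i}$ by $\psi_{j,i}(0)=0$ and
\[
\psi_{j,i}'(u):=\frac n{Mw}\Big(p_i^{r,j}\big(4J\min\{1,\,5-|u-10r|\}\big)-\bar p\Big)\qquad\text{for }|u-10r|\le5,\quad1\le r\le R.
\]
Outside $[5,10R+5]$, set $\psi_{j,i}'(u):=\frac n{Mw}(p_i(0)-\bar p)$. Thus, in the $r$-th \emph{window} $|u-10r|<5$, the paths run forward, pause, and run backward. The function $\psi_{j,i}'$ is Lipschitz with constant $4Jn/(Mw)$, and is bounded by $n/w$.

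Take as summands the $K\nu$ functions $F_0+\psi_{j,i}(x_j)$, together with $n-K\nu$ copies of $F_0$. Their average is $F=F_0+\sum_j\psi_j(x_j)$, where $\psi_j:=\frac1n\sum_i\psi_{j,i}$. By Lemma \ref{lem:transport}(i), the functions $\psi_j$ satisfy the hypotheses of Lemma \ref{lem:chain}. The instance thus has smoothness $L_0=O(K^4J/w)$, gap $\Delta_0=O(KR)$, and noise level $\sigma_0=n/w$. For $c_1$ small enough,
\[
L_0\Delta_0/\epsilon_0^2=O(K^6RJ/w)\le T,\qquad\sigma_0/\epsilon_0\le k\le v.
\]
By the rescaling \eqref{eq:Tv}, it suffices to bound the cost of finding a point with $\|\nabla F\|\le\epsilon_0$.

\subsection{Bounding the success probability}

Put $q:=\nu^2/(10^6K^5w^2)$. Since $\sqrt\nu\le J\le n$, the bound \eqref{eq:tv} is at most
\begin{align}
\frac{40K^{3/2}w\sqrt q}\nu+25n^2e^{-2K}\le\frac1{20K}.\label{eq:small}
\end{align}
Consider an algorithm with $N_1\le Rq/(10K)$ queries. Fixing its random seed, we may assume it is deterministic. By its \emph{points} we mean its queries followed by its output.

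Say that a point \emph{hits} stage $r$ if $\alpha_{r,j}z_{r,j}>0$ for all $j$. At a point that does not hit stage $r$, both $\gamma_r$ and its gradient vanish. By Lemma \ref{lem:chain}(ii), a successful output hits stage $R$.

Say that a query \emph{visits} window $r$ if $|x_j-10r|<5$ for some $j$. A query visits at most $K$ windows. Hence there is a fixed $r$ whose expected number of visits is at most $KN_1/R\le q/10$. With probability at least $9/10$, this window is visited at most $q$ times.

Define a truncated experiment by replacing $\gamma_r,\dots,\gamma_R$ with zero in $F_0$, and by stopping the algorithm before it exceeds $q$ visits to window $r$. Use the same paths and sampled indices as in the original experiment. Until it is stopped, the truncated experiment produces the same points as the original one, up to and including the first point that hits a stage $l\ge r$. Therefore
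\begin{align}
\Pr(\text{success})\le\frac1{10}+\Pr\big(\text{some point of the truncated experiment hits a stage }l\ge r\big).\label{eq:succ}
\end{align}

An answer can be generated by first choosing one of the $K$ groups of summands or a copy of $F_0$, and then making at most one query to a family of paths. In the truncated experiment, each of the $K$ families of window $r$ receives at most $q$ queries. Conditionally on all signals and keys, replace these families one at a time by the reference oracle of Lemma \ref{lem:transport}. By \eqref{eq:small}, this changes the last probability in \eqref{eq:succ} by at most $1/20$.

In the resulting experiment, the answers depend on $(s_r,\alpha_r)$ only through the mask $\zeta_r$, and do not depend on $\alpha_{r+1},\dots,\alpha_R$. The mask $\zeta_r$ is independent of $\alpha_r$. Hence the keys $\alpha_r,\dots,\alpha_R$ are uniform and independent of all the points of the algorithm. Using $R\le T$ and $N_1\le Tn^2$, the probability of a hit is at most
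\[
R(N_1+1)2^{-K}\le2T^2n^2\,2^{-K}\le1/20.
\]
The success probability, averaged over instances, is therefore at most $1/5$. We conclude that
\[
N(n,T,v)>\frac{Rq}{10K}\ge\frac{c\,Tn^2}{K^{14}\,wJ}\ge\frac{c\,T\min\{k^2,k\sqrt n\}}{K^{20}}=\frac{c\,T\,\Gamma}{K^{20}}.
\]
Together with \eqref{eq:coin}, this proves the theorem.\hfill$\square$

\end{document}
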